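# Dynamic Learning of Changing Response Types: Explicit Discontinuation Rules under Loss and Delayed Onset of Response

Claude

*Autonomous unpublished manuscript*

## Abstract

A patient who benefits from a drug may later stop benefiting, and an initial non-responder may start to benefit after further exposure. We study when to discontinue treatment if such changes cannot be observed directly. We build on the continuous-time bandit model of Negoescu, Bimpikis, Brandeau and Iancu, which has two response types and a linear dose response. Their type is permanent, whereas ours follows a hidden Markov chain that runs while the drug is taken. For arbitrary switching rates and finitely many classes of health events, we show that a discontinuation rule is optimal, determine exactly when treatment should never be stopped, and express the threshold through an index that involves no optimization. We obtain the index in closed form when switching occurs in one direction only, day-to-day monitoring is informative, and all event classes point to the same type. The last condition always holds with a single event class, as in the original model. The index is then given by a moment of an exponential functional of a Lévy process (loss of response) or by an everywhere convergent series (delayed onset).

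## 1 Introduction

Treatment for a chronic disease can last for decades, and the effect of a drug need not stay the same for that long. In multiple sclerosis (MS), some patients on interferon-β develop antibodies that neutralize the drug, and these antibodies may later disappear (Sørensen et al. 2005). Loss of response is also common in Crohn's disease (Ben-Horin & Chowers 2011). In depression, benefit may appear only after weeks of treatment (Trivedi et al. 2006). A physician must therefore judge whether the drug works now, and also whether it will work later.

Negoescu et al. (2018), henceforth NBBI, model the discontinuation decision as a bandit problem. The physician learns from Brownian day-to-day rewards, from Poisson "life events" such as relapses, and from the absence of disease progression. Their main result (Theorem 1) prescribes the full dose until the probability that the patient is a responder falls to a threshold, for which they give a formula. It assumes that the patient's type never changes.

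Explicit thresholds in this literature depend on that assumption. Given a permanent type, the log-odds of the belief has independent increments, so the relevant equations have exponential solutions. Switching destroys this property. Is a discontinuation rule still optimal? Can a known non-responder be worth treating? Can the threshold still be written down when relapses make the belief jump?

Our contributions are as follows.

- For any two switching rates, and any finite number of event classes, we prove that a discontinuation rule is optimal among all fractional allocations. We give a necessary and sufficient condition for never discontinuing. Otherwise, the threshold is the unique root of a scalar equation, whose left side is a ratio of expectations of explicit path functionals (Theorem 1).

- When one switching rate is zero, the Brownian signal is informative, and all event classes point to the same type, we evaluate this ratio in closed form (Theorem 2). This covers the model of NBBI with any rate of loss of response, or with any rate of delayed onset. To our knowledge, no such formulas were available for a changing type observed through both Brownian and Poisson signals.

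- Setting both rates to zero gives the permanent-type threshold. It differs from the expression in NBBI, and Section 4 explains why.

### 1.1 Relevant Literature

For permanent types, explicit thresholds were found by Bolton & Harris (1999) for Brownian rewards, and by Keller & Rady (2010, 2015) for Poisson good and bad news. Cohen & Solan (2013) treat Lévy rewards whose jumps are all good news. Ekström & Wang (2022) allow a type-dependent horizon with diffusion observations. Keller & Rady (1999) study experimentation with a switching state and Brownian noise. Fryer & Harms (2018) prove the optimality of stopping rules when the hidden type is fixed but an observed state evolves. We formulate policies as time changes, following Mandelbaum (1987) and El Karoui & Karatzas (1994).

With loss of response only, our stopping problem is a discounted version of Bayesian change detection. The Brownian case of that problem has classical explicit solutions (Shiryaev 1978, Beibel 2000). Peskir & Shiryaev (2006) treat Poisson observations, and Gapeev (2005) treats exponential jumps. The closest work is Dayanik et al. (2008), who combine Brownian and Poisson observations in the undiscounted problem. They prove that a threshold rule is optimal and compute it through an infinite sequence of stopping problems for a diffusion. The threshold structure in our model is thus to be expected, and our main contribution is the formulas.

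Several of our tools are borrowed. Expressing thresholds and indices through running extrema is familiar for Lévy processes (Kaspi & Mandelbaum 1995, Mordecki 2002), and inverting a monotone flow is the idea behind the duality of Siegmund (1976). The distributional identities for exponential functionals come from Carmona et al. (1997), Bertoin & Yor (2002) and Patie & Savov (2018). Series of the kind in Theorem 2(ii) appear in Patie (2008) as invariant functions of generalized Ornstein–Uhlenbeck processes.

## 2 Model Formulation

### 2.1 Model Framework

At each time $t\ge0$, a decision maker (DM) allocates a fraction $\alpha_t\in[0,1]$ to a risky arm and the rest to a safe arm. We call $\Lambda_t=\int_0^t\alpha_s\,ds$ the *exposure*. After exposure $u$, the risky arm has type $\theta_u\in\{G,B\}$. The type is a hidden Markov chain that moves from $G$ to $B$ at rate $\rho\ge0$ and from $B$ to $G$ at rate $\beta\ge0$. The prior is $p_0=\mathbb P(\theta_0=G)\in(0,1]$.

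As a function of exposure, the risky arm generates the cumulative reward
$$S_u=\int_0^u\mu_{\theta_s}\,ds+\sigma Z_u ,$$
where $Z$ is a Brownian motion and $\sigma>0$. It also generates life events of classes $k=1,\dots,n$. Events of class $k$ are counted by $N^k$, arrive at rate $\lambda^k_{\theta_u}>0$, and cost $D_k$ each. These processes are independent given the path of $\theta$, and we call them the *data*. The safe arm behaves in the same way on the clock $t-\Lambda_t$, with known constants $\mu_0$ and $\lambda_0^k$.

A stopping event, with hazard rate $\alpha_t\eta_{\theta_{\Lambda_t}}+(1-\alpha_t)\eta_0$, ends the problem and pays $V$. Rewards are discounted at rate $r>0$. For $i\in\{0,G,B\}$, put
$$r_i=r+\eta_i,\qquad A_i=\frac{\mu_i-\sum_k\lambda_i^kD_k+\eta_iV}{r_i}.$$
Thus $A_i$ is the value of using forever an arm of permanent type $i$.

Let $(\mathcal G_u)$ be the right-continuous filtration generated by the data and by a σ-field independent of the risky arm, which carries the safe arm's noise and any randomization. A *policy* is a measurable process $\alpha$ such that each $\Lambda_t$ is a $(\mathcal G_u)$-stopping time. Averaging out the reward noise and the stopping event, the objective is
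$$\Pi(\alpha)=\mathbb E\int_0^\infty e^{-\int_0^t\bar r_s ds}\Big[\alpha_t\,r_{\theta_{\Lambda_t}}A_{\theta_{\Lambda_t}}+(1-\alpha_t)\,r_0A_0\Big]dt, \tag{1}$$
where $\bar r_t=\alpha_tr_{\theta_{\Lambda_t}}+(1-\alpha_t)r_0$.

This class lets the DM see which arm caused each event. Our optimal policy never mixes the arms, so it is also optimal when only the merged event stream is seen. The model of NBBI is the case $n=1$, $\rho=\beta=0$.

### 2.2 Application in the Context of Chronic Diseases

**The arms.** The risky arm is a disease-modifying drug and the safe arm is symptom management. Types $G$ and $B$ are current responders and non-responders.

**Switching.** The rate $\rho$ describes loss of response, and $\beta$ describes delayed onset or recovery of response. Both act per unit of exposure, so the type is frozen while the patient is off the drug.

**Event classes.** Classes can distinguish mild relapses, severe relapses and adverse reactions. We take the rate of each class to be linear in the allocation. This differs from Appendix B of NBBI, where the rate of severe events is quadratic in the allocation.

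## 3 Analysis

We use the following notation:
$$a=r_G(A_G-A_0),\quad b=r_B(A_0-A_B),\quad q_G=r_G+\rho,\quad q_B=r_B+\beta,$$
$$\delta=\frac{(\mu_G-\mu_B)^2}{\sigma^2},\qquad j_k=\frac{\lambda_B^k}{\lambda_G^k},\qquad \mathcal E_u=\exp\Big(-\int_0^ur_{\theta_s}ds\Big).$$
Let $g(G)=a$ and $g(B)=-b$. Our first step removes fractional allocations. All proofs are in the Appendix.

**Lemma 1.** *We have*
$$\sup_\alpha\Pi(\alpha)=A_0+\sup_\tau\mathbb E\int_0^\tau\mathcal E_u\,g(\theta_u)\,du, \tag{2}$$
*where $\tau$ ranges over $(\mathcal G_u)$-stopping times. If $\tau$ attains the right side, then $\alpha_t=1\{t<\tau\}$ is optimal.*

We may therefore identify exposure with time. Let $\mathbb Q$ be the law of the data for a permanent responder. The likelihood ratio of a permanent non-responder is
$$L_t=\exp\Big\{\frac{\mu_B-\mu_G}{\sigma^2}(S_t-\mu_Gt)-\frac{\delta t}2-\sum_k(\lambda_B^k-\lambda_G^k)t\Big\}\prod_kj_k^{N_t^k}.$$
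The next lemma is the standard unnormalized filter, written for our model.

**Lemma 2.** *Let the row vector $z_t=(z_t^G,z_t^B)$ solve*
$$\begin{aligned}z_t^G&=z_0^Ge^{-q_Gt}+\beta\int_0^te^{-q_G(t-u)}z_u^B\,du,\\ z_t^B&=z_0^Be^{-q_Bt}L_t+\rho\int_0^te^{-q_B(t-u)}\frac{L_t}{L_u}\,z_u^G\,du.\end{aligned}\tag{3}$$

*(i) If $z_0$ is the law of $\theta_0$, then $\mathbb E[F\,\mathcal E_t1\{\theta_t=i\}]=\mathbb E^{\mathbb Q}[Fz_t^i]$ for bounded $\mathcal G_t$-measurable $F$. In particular, the belief that the patient currently responds, given the data and no stopping event, is $p_t=z_t^G/(z_t^G+z_t^B)$.*

*(ii) We have $z_t=z_0M_t$, where $M_t$ is a nonnegative matrix determined by the data and $\det M_t>0$.*

We work with the odds of non-response, $(1-p_t)/p_t$. Prior odds $y$ lead to posterior odds
$$R_t^y=\frac{M_t^{GB}+yM_t^{BB}}{M_t^{GG}+yM_t^{BG}},$$
which increase in $y$. For $x>0$, define
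$$Y_t(x)=\inf_{0\le u\le t}\ \frac{(xM_u^{GG}-M_u^{GB})_+}{(M_u^{BB}-xM_u^{BG})_+}\ \in[0,x]. \tag{4}$$
Since $\det M_u>0$, the numerator and denominator never vanish together. We read a zero denominator as giving $+\infty$.

Suppose treatment stops when the odds reach $x$. For given data, $Y_t(x)$ is then the cutoff on prior odds below which the patient is still being treated at time $t$.

Let $\mathbb E_i$ denote expectation given $\theta_0=i$, with treatment continued indefinitely. Our index is
$$\Gamma(x)=\frac{J_B(x)}{1+J_G(x)},\qquad J_i(x)=\mathbb E_B\int_0^\infty\mathcal E_t\,1\{\theta_t=i\}\big[q_GY_t(x)+\rho\,1\{Y_t(x)>0\}\big]dt. \tag{5}$$
As in NBBI, we assume that the safe arm lies strictly between the two types.

**Assumption 1.** $A_B<A_0<A_G$.

**Theorem 1.** *Let Assumption 1 hold, and let $\rho,\beta\ge0$ be arbitrary.*

*(i) The function $\Gamma$ is continuous and strictly increasing, and maps $(0,\infty)$ onto $(0,q_G/\beta)$, where $q_G/0=\infty$.*

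*(ii) If $\beta a\ge q_Gb$, then $\alpha\equiv1$ is optimal, and immediate discontinuation is optimal at no positive belief.*

*(iii) If $\beta a<q_Gb$, define*
$$p^*=\frac1{1+x^*},\qquad\text{where }\ \Gamma(x^*)=\frac ab .$$
*It is optimal to use $\alpha_t=1$ until the first time that $p_t\le p^*$, and $\alpha_t=0$ afterwards. Immediate discontinuation is optimal if and only if $p_0\le p^*$. With $x_0=(1-p_0)/p_0$, the optimal value is*
$$A_0-p_0\,\mathbb E_B\int_0^\infty\mathcal E_t\,g(\theta_t)\,\big(Y_t(x^*)-x_0\big)_+\,dt .$$

The condition in (ii) does not involve the quality of the signals. If onset is fast enough, no amount of evidence of current non-response justifies stopping.

The index depends only on $\delta$, the risky arm's event rates, $r_G$, $r_B$, $\rho$ and $\beta$. The safe arm, the event costs and $V$ enter the decision only through $a/b$. One evaluation of $\Gamma$ therefore serves for every value of these quantities.

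We next evaluate the index. Write $\lambda_i=\sum_k\lambda_i^k$, and define
$$\psi(s)=\frac\delta2s(s-1)+\sum_k(\lambda_G^k)^{1-s}(\lambda_B^k)^s-(1-s)(\lambda_G+q_G)-s(\lambda_B+q_B). \tag{6}$$

**Assumption 2.** *We have $\mu_G\ne\mu_B$, and one of the following holds.*

- *Events are bad news: $j_k\ge1$ for all $k$. We then set $\epsilon=-1$ and $\kappa(s)=\psi(1-s)$.*
- *Events are good news: $j_k\le1$ for all $k$. We then set $\epsilon=+1$ and $\kappa(s)=\psi(s)$.*

When $n=1$, Assumption 2 is just the condition $\mu_G\ne\mu_B$ imposed by NBBI.

The function $\kappa$ is strictly convex, is negative at $0$ and $1$, and satisfies $\kappa(s)\sim\delta s^2/2$ as $s\to\infty$. It has a unique positive root $\nu$, and $\nu>1$. Let $X$ be the Lévy process with
$$\mathbb E\,e^{sX_t}=e^{t\kappa(\nu+s)},\qquad\text{and let}\qquad I=\int_0^\infty e^{-X_t}\,dt .$$
The process $X$ has no upward jumps and has positive mean, so $I$ is finite almost surely.

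**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that $\rho\beta=0$. Define $H$ as follows.*

*(i) Loss of response. If $\beta=0$, then*
$$H(x)=\mathbb E\big[(x+\epsilon\rho I)_+^{\,\nu}\big]. \tag{7}$$

*(ii) Delayed onset. If $\rho=0$, then*
$$H(x)=x^\nu\sum_{m=0}^\infty(\epsilon\beta x)^m\prod_{i=1}^m\frac{\nu+i-2}{\kappa(\nu+i)}. \tag{8}$$

*In both cases $H$ is finite and $H'>0$ on $(0,\infty)$. With $\chi(x)=x-H(x)/H'(x)$,*
$$\Gamma(x)=\begin{cases}\chi(x)&\text{if events are bad news,}\\[4pt]\dfrac{\rho+q_G\,\chi(x)}{q_B+\beta\,\chi(x)}&\text{if events are good news.}\end{cases}\tag{9}$$

The ratio of consecutive terms in (8) is of order $x/m$, so the series converges for every $x$.

The law of $I$ is also explicit. Put $\phi(s)=\kappa(\nu+s)/s$, with $\phi(0)=\kappa'(\nu)$. For a Lévy process with no upward jumps, positive mean and Laplace exponent $s\phi(s)$, Patie & Savov (2018, Theorem 2.4) give
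$$\mathbb E[I^{-s}]=\lim_{m\to\infty}\phi(m)^s\prod_{i=0}^m\frac{\phi(i)}{\phi(i+s)},\qquad\operatorname{Re}s>0. \tag{10}$$
For positive integers $m$ this is the formula $\mathbb E[I^{-m}]=\phi(0)\cdots\phi(m-1)$ of Bertoin & Yor (2002).

## 4 Special Cases

**Relapses in MS.** In the case study of NBBI, $n=1$ and $\lambda_G<\lambda_B$, so relapses are bad news. With loss of response only, the threshold odds solve
$$x^*-\frac{\mathbb E[(x^*-\rho I)_+^{\nu}]}{\nu\,\mathbb E[(x^*-\rho I)_+^{\nu-1}]}=\frac{(r+\eta_G)(A_G-A_0)}{(r+\eta_B)(A_0-A_B)} .$$
Mellin inversion of $u\mapsto(1-u)_+^\nu$ turns (7) into one absolutely convergent integral of the product (10). For $\rho>0$,
$$H(x)=\frac{x^\nu}{2\pi \mathrm i}\int_{\operatorname{Re}s=1}\mathrm{Beta}(s,\nu+1)\Big(\frac x\rho\Big)^s\,\mathbb E[I^{-s}]\,ds .$$

**Uninformative life events.** If every $j_k=1$, then $\kappa$ is quadratic, with a second root $\nu'<0$. In this case $2/(\delta I)$ has a gamma law with shape $\nu-\nu'$, and (8) becomes $x^\nu\,{}_1F_1(\nu-1;\nu-\nu'+1;2\epsilon\beta x/\delta)$. We recover the confluent hypergeometric functions familiar from diffusion models.

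**Permanent types.** We record this case for comparison only. If $\rho=\beta=0$, then $H(x)=x^\nu$, and
$$\frac{p^*}{1-p^*}=\frac{\nu-1}{\nu}\cdot\frac{A_0-A_B}{A_G-A_0}\times\begin{cases}r_B/r_G&\text{for bad news,}\\1&\text{for good news.}\end{cases}$$
These expressions have the form of the thresholds of Keller & Rady (2015) and Cohen & Solan (2013), respectively.

They do not agree with equation (7a) in the February 2017 version of NBBI, which cannot hold as printed. To see this, take $\lambda_G=\lambda_B$ and $\eta_G=\eta_B$. Life events then carry no information. For fixed $A_0,A_G,A_B$ and $\delta$, the threshold cannot depend on their common rate, but (7a) does depend on it. The derivation there uses an equation that is valid only where one life event triggers discontinuation, and it keeps only one of that equation's two homogeneous solutions. The threshold structure asserted by NBBI is correct, and is contained in Theorem 1.

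## 5 Conclusions, Limitations, and Future Directions

Discontinuation rules remain optimal, and their thresholds remain computable without dynamic programming, when the response type changes under treatment. For the model of NBBI with either loss or delayed onset of response, the threshold is the root of an explicit function.

**Scope of the closed forms.** When both switching rates are positive, or when some event classes are good news and others bad, we obtain only the representation (5). The same is true when $\mu_G=\mu_B$.

**Modeling assumptions.** We retain two types, a linear dose response, continuous monitoring and a constant terminal reward. We also freeze the type off treatment. If response could return during a drug holiday, restarting treatment might be optimal, and Lemma 1 would not apply.

**Calibration.** We have not estimated $\rho$ or $\beta$ from patient data, and we make no clinical recommendation.

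## Appendix: Proofs

We use the following observation twice. If $C$ is adapted, right-continuous, nonincreasing and $[0,1]$-valued, then
$$C_u=\int_0^11\{u<\tau_c\}\,dc,\qquad\tau_c=\inf\{u:C_u\le c\}. \tag{11}$$
Each $\tau_c$ is a stopping time. Weighting an integrable reward flow by $C$ therefore cannot yield more than stopping it optimally.

**Proof of Lemma 1.** Since $\int_0^\infty\bar r_te^{-\int_0^t\bar r_sds}dt=1$, subtracting $A_0$ from (1) gives
$$\Pi(\alpha)-A_0=\mathbb E\int_0^\infty e^{-r_0(t-\Lambda_t)}\,\mathcal E_{\Lambda_t}\,g(\theta_{\Lambda_t})\,d\Lambda_t=\mathbb E\int_0^\infty C_u\,\mathcal E_u\,g(\theta_u)\,du .$$
Here $t_u=\inf\{t:\Lambda_t>u\}$ and $C_u=e^{-r_0(t_u-u)}$, with $C_u=0$ if $t_u=\infty$.

The process $t_u-u$ is nonnegative, right-continuous and nondecreasing, because $\Lambda$ is nondecreasing and 1-Lipschitz. It is adapted, because $\{t_u<t\}=\{\Lambda_t>u\}\in\mathcal G_u$. Now (11) gives "$\le$" in (2). The policy $\alpha_t=1\{t<\tau\}$ has $C_u=1\{u<\tau\}$, which gives the remaining claims. □

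**Proof of Lemma 2.** Given the path of $\theta$, the data up to $t$ have $\mathbb Q$-density $\exp\int_0^t1\{\theta_{u-}=B\}\,d\log L_u$. Multiply this by $\mathcal E_t1\{\theta_t=i\}$ and average over the path of $\theta$, holding the data fixed. By Fubini's theorem, the result satisfies the identity in (i). Splitting the average according to the time of the last switch, if any, shows that it solves (3).

Along each data path, (3) is a linear ordinary differential equation for $(z^G,z^B/L)$, with nonnegative off-diagonal coefficients and trace $-(q_G+q_B)$. The solution is thus unique, linear in $z_0$ and nonnegative. Liouville's formula gives $\det M_t=L_te^{-(q_G+q_B)t}>0$. □

### The stopping problem

Divide the rewards in (2) by $b$, so that $g(B)=-1$ and $g(G)=\gamma:=a/b$. We treat $\gamma\ge0$ as a free parameter. Start (3) from $z_0=(1,y)$ and write $w_t=z_t^G$, so that $z_t^B=w_tR_t^y$. Then
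$$w_t=\exp\int_0^t(\beta R_u^y-q_G)\,du,\qquad\mathbb E^{\mathbb Q}\big[w_t(1+R_t^y)\big]\le(1+y)e^{-rt}, \tag{12}$$
where the bound follows from Lemma 2(i).

By Itô's formula, $w_tf(R_t)-\int_0^tw_u\mathcal Af(R_u)\,du$ is a local $\mathbb Q$-martingale for $f\in C^2$, where
$$\mathcal Af(y)=\frac\delta2y^2f''+(\rho+cy-\beta y^2)f'+(\beta y-q_G)f+\sum_k\lambda_G^k\big[f(j_ky)-f(y)\big]$$
and $c=q_G-q_B+\lambda_G-\lambda_B$. In particular,
$$\mathcal A\,y^s=\psi(s)\,y^s+\rho s\,y^{s-1}+\beta(1-s)\,y^{s+1}. \tag{13}$$

Put $U_i(\tau)=\mathbb E_i\int_0^\tau\mathcal E_tg(\theta_t)\,dt$. By Lemmas 1 and 2, the optimal value is $A_0+b\,p_0\,v(x_0)$, where
$$v(y)=v_\gamma(y)=\sup_\tau\big[U_G(\tau)+yU_B(\tau)\big]=\sup_\tau\mathbb E^{\mathbb Q}\int_0^\tau w_t(\gamma-R_t^y)\,dt. \tag{14}$$
The $U_i$ are bounded, so $v$ is nonnegative, convex and Lipschitz in $y$. It is nondecreasing in $\gamma$, with $|v_\gamma(y)-v_{\gamma'}(y)|\le|\gamma-\gamma'|(1+y)/r$.

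The accumulated reward in (14) is continuous on $[0,\infty]$ and, by (12), is dominated by an integrable variable. By the Markov property, its Snell envelope is
$$w_t\,v(R_t)+\int_0^tw_u(\gamma-R_u)\,du. \tag{15}$$
The general theory of optimal stopping (Peskir & Shiryaev 2006, Section 2, with $[0,\infty]$ viewed as a finite horizon) gives two facts. The first time at which $v(R_t)=0$ is optimal, and (15) is a martingale up to that time.

Finally, never stopping pays $\ell(y)=\ell_G+y\ell_B$, where $q_G\ell_G=\gamma+\rho\ell_B$ and $q_B\ell_B=-1+\beta\ell_G$. With $\Delta=q_Gq_B-\rho\beta>0$, this gives
$$\ell_G=\frac{q_B\gamma-\rho}\Delta,\qquad\ell_B=\frac{\beta\gamma-q_G}\Delta. \tag{16}$$

**Lemma 3.** *(i) The zero set of $v_\gamma$ is $[x^*(\gamma),\infty)$ for some $x^*(\gamma)\in[\gamma,\infty]$, and $x^*(\gamma)$ is nondecreasing in $\gamma$.*

*(ii) We have $x^*(\gamma)<\infty$ if and only if $\beta\gamma<q_G$.*

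*(iii) Every $x\in(0,\infty)$ equals $x^*(\gamma)$ for some $\gamma>0$.*

**Proof.** (i) We have $v_0\equiv0$, so $x^*(0)=0$. Let $\gamma>0$. For $y<\gamma$, stopping when $R^y$ first reaches $[\gamma,\infty)$ shows that $v(y)>0$.

Now let $0<x<y$, so that $R^x\le R^y$, and indicate the starting point by a superscript. From (3),
$$z_t^{B,y}=yL_t\exp\int_0^t\Big(\frac\rho{R_u^y}-q_B\Big)du .$$
Hence $z_t^{B,y}=(y/x)\,C_t\,z_t^{B,x}$, where $C_t=\exp\{\rho\int_0^t(1/R_u^y-1/R_u^x)\,du\}$ is nonincreasing. It follows that
$$w_t^y(\gamma-R_t^y)=z_t^{B,y}\Big(\frac\gamma{R_t^y}-1\Big)\le z_t^{B,y}\Big(\frac\gamma{R_t^x}-1\Big)=\frac yx\,C_t\,w_t^x(\gamma-R_t^x).$$
Applying (11) to $C_t1\{t<\tau\}$ gives $v(y)\le(y/x)v(x)$. The zero set of $v$ is closed, so it has the stated form. Monotonicity in $\gamma$ is inherited from $v_\gamma$.

(ii) If $\beta\gamma\ge q_G$, then $\ell_B\ge0$ and $\ell_G=(\gamma+\rho\ell_B)/q_G>0$, so $v\ge\ell>0$. Conversely, if $x^*=\infty$, then never stopping is optimal. In that case $\ell=v\ge0$ on $[0,\infty)$, which forces $\ell_B\ge0$.

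(iii) Fix $x>0$. The set $\{\gamma\geq 0:v_\gamma(x)=0\}$ is a compact interval $[0,\gamma_0]$. Thus $x^*(\gamma_0)\le x<x^*(\gamma)$ for every $\gamma>\gamma_0$.

Suppose that the interval $O=(x^*(\gamma_0),x)$ is nonempty. Start from $y\in O$, and let $\zeta$ be the first time that a life event occurs or $R$ leaves $O$. For $\gamma>\gamma_0$, the process (15) is a martingale up to $\zeta$. Letting $\gamma\downarrow\gamma_0$ gives
$$0=v_{\gamma_0}(y)=\mathbb E^{\mathbb Q}\Big[\int_0^{t\wedge\zeta}w_u(\gamma_0-R_u)\,du+w_{t\wedge\zeta}\,v_{\gamma_0}(R_{t\wedge\zeta})\Big].$$
Since $v_{\gamma_0}$ vanishes on the closure of $O$, the last term is nonzero only after a life event. Compensating that event turns the right side into $\mathbb E^{\mathbb Q}\int_0^{t\wedge\zeta}w_uh(R_u)\,du$, where
$$h(y)=\gamma_0-y+\sum_k\lambda_G^k\,v_{\gamma_0}(j_ky).$$
Dividing by $t$ and letting $t\downarrow0$ shows that $h=0$ on $O$.

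However, $v_{\gamma_0}$ is convex and eventually zero, hence nonincreasing. So $h$ is strictly decreasing, which is a contradiction. Therefore $x^*(\gamma_0)=x$, and $\gamma_0>0$ because $x^*(0)=0$. □

**Proof of Theorem 1.** Part (ii) and the threshold form in (iii) follow from Lemmas 1–3. It remains to identify the threshold and the value. Fix $\gamma\in(0,q_G/\beta)$. Write $x=x^*(\gamma)$, $Y_t=Y_t(x)$ and $\tau_y=\inf\{t:R_t^y\ge x\}$.

*Step 1: the slope of $v$.* The time $\tau_y$ is optimal from $y$. By (14), the line $y'\mapsto U_G(\tau_y)+y'U_B(\tau_y)$ supports $v$ at $y$. Since $v$ is convex and $v(x)=0$,
$$v(y)=-\int_y^xU_B(\tau_{y'})\,dy'\quad(0\le y\le x),\qquad v'(0+)=\lim_{y\downarrow0}U_B(\tau_y). \tag{17}$$

The inequality $R_u^y<x$ is equivalent to $y(M_u^{BB}-xM_u^{BG})<xM_u^{GG}-M_u^{GB}$. By (4), it follows that $t<\tau_y$ when $y<Y_t$, and $t\ge\tau_y$ when $y>Y_t$. Fubini's theorem and dominated convergence now turn (17) into
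$$\begin{aligned}v(y)&=-\mathbb E_B\int_0^\infty\mathcal E_t\,g(\theta_t)\,(Y_t-y)_+\,dt,\\ v'(0+)&=\mathbb E_B\int_0^\infty\mathcal E_t\,g(\theta_t)\,1\{Y_t>0\}\,dt.\end{aligned}\tag{18}$$
The first identity is trivial for $y>x$, and it is the value formula in the theorem.

*Step 2: the equation at zero.* We claim that
$$q_G\,v(0)-\rho\,v'(0+)=\gamma. \tag{19}$$
Write $v(y)=v(0)+v'(0+)y+y\,\omega(y)$, where $\omega$ is bounded and $\omega(0)=\omega(0+)=0$. Start from $z_0=(1,0)$ and put $T=t\wedge\tau_0$. The martingale property of (15) gives
$$v(0)=\mathbb E^{\mathbb Q}\Big[\int_0^Tw_u(\gamma-R_u)\,du+v(0)\,w_T+v'(0+)\,z_T^B+z_T^B\,\omega(R_T)\Big].$$

Before $\tau_0$ we have $R<x$, so $w_u\le e^{\beta xt}$ for $u\le T$. Also, $\tau_0>0$ almost surely. As $t\downarrow0$, the expected integral is therefore $\gamma t+o(t)$, and
$$\begin{aligned}\mathbb E^{\mathbb Q}w_T&=1+\mathbb E^{\mathbb Q}\int_0^T(\beta z_u^B-q_Gw_u)\,du=1-q_Gt+o(t),\\ \mathbb E^{\mathbb Q}z_T^B&=\mathbb E^{\mathbb Q}\int_0^T(\rho w_u-q_Bz_u^B)\,du=\rho t+o(t).\end{aligned}$$

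By (3), $z_T^B\le\rho te^{\beta xt}\sup_{u,u'\le t}L_u/L_{u'}$. This bound is $O(t)$ in $L^2(\mathbb Q)$, because $\log L$ is a Lévy process with bounded jumps. Since $\omega(R_T)\to0$ boundedly, the Cauchy–Schwarz inequality shows that the last term is $o(t)$. Comparing the terms of order $t$ proves (19).

*Step 3: the index.* Substituting (18) into (19) gives $\gamma=J_B(x)-\gamma J_G(x)$. Thus
$$\Gamma(x^*(\gamma))=\gamma\qquad\text{for every }\gamma\in(0,q_G/\beta).$$
In particular, $x^*(\cdot)$ is injective on this interval. By Lemma 3 it is also nondecreasing and onto $(0,\infty)$. It is therefore an increasing homeomorphism, and $\Gamma$ is its inverse. □

### The closed forms

**Proof of Theorem 2.** Fix $x^*>0$ and put $\gamma=\Gamma(x^*)$. By Theorem 1, $x^*$ is the optimal threshold for $\gamma$. We must show that $\gamma$ equals the right side of (9) at $x^*$.

We first collect some identities. Under $\mathbb Q$, the process $\xi_t=\log L_t+(q_G-q_B)t$ is a Lévy process with $\mathbb E^{\mathbb Q}e^{s\xi_t-q_Gt}=e^{t\psi(s)}$. Define $\mathbb Q^*$ on each $\mathcal G_t$ by the density
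$$e^{\nu\xi_t-q_Gt}\ \text{ for good news},\qquad e^{(1-\nu)\xi_t-q_Gt}\ \text{ for bad news}.$$
Under $\mathbb Q^*$, the process $\epsilon\xi$ has the law of $X$.

Let $I'$ be a copy of $I$ that is independent of $X$ and of the data. Independence of increments and time reversal on $[0,t]$ give
$$I\overset{d}{=}\int_0^te^{-X_u}du+e^{-X_t}I'\overset{d}{=}\int_0^te^{-(X_t-X_u)}du+e^{-X_t}I'. \tag{20}$$
When $\beta=0$, solving (3) gives
$$w_t=e^{-q_Gt},\qquad R_t^y=e^{\xi_t}\Big(y+\rho\int_0^te^{-\xi_u}du\Big). \tag{21}$$
When $\rho=0$, we write (8) as $H(y)=\sum_mc_my^{\nu+m}$, where $c_0=1$ and
$$\kappa(\nu+m)\,c_m=\epsilon\beta(\nu+m-2)\,c_{m-1}\qquad(m\ge1). \tag{22}$$

**Good news.** We show that $w_tH(R_t)$ is a local martingale.

Suppose $\beta=0$. Minkowski's inequality gives $\|I\|_\nu\le\int_0^\infty e^{t\kappa(0)/\nu}dt<\infty$. So $H$ is finite and $C^1$, with $H'>0$. By (21) and the first identity in (20),
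$$\mathbb E^{\mathbb Q}\big[w_tH(R_t^y)\big]=\mathbb E^{\mathbb Q^*}\Big[\Big(y+\rho\int_0^te^{-\xi_u}du+\rho e^{-\xi_t}I'\Big)^{\nu}\Big]=H(y).$$
The Markov property then shows that $w_tH(R_t)$ is a martingale.

Suppose $\rho=0$. All $c_m$ are nonnegative, so $H'>0$. Termwise differentiation using (13), (22) and $\kappa(\nu)=0$ gives $\mathcal AH=0$, as required.

In either case, let $0<y<x$ and $\tau=\inf\{t:R_t^y\ge x\}$. Since $R$ has no upward jumps, $R_\tau=x$ on $\{\tau<\infty\}$. The process $wH(R)$ is bounded on $[0,t\wedge\tau]$, so
$$H(y)=H(x)\,\mathbb E^{\mathbb Q}[w_\tau;\tau\le t]+\mathbb E^{\mathbb Q}[w_tH(R_t);\tau>t].$$
By (12), the last term tends to zero as $t\to\infty$. Hence $\mathbb E^{\mathbb Q}[w_\tau;\tau<\infty]=H(y)/H(x)$. By the strong Markov property, stopping at $\tau$ pays
$$\ell(y)-\ell(x)\,\frac{H(y)}{H(x)} .$$

Take $y=x^*/2$. Optimality of $x^*$ shows that it minimizes $\ell/H$ on $(y,\infty)$. The first-order condition is $\ell_G+\ell_B\,\chi(x^*)=0$. By (16), this reads
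$$\gamma\,\big(q_B+\beta\chi(x^*)\big)=\rho+q_G\,\chi(x^*).$$
If the factor multiplying $\gamma$ were zero, the right side would also be zero, which would force $\Delta=0$. This proves (9) for good news.

**Bad news.** Put $f(y)=(\gamma-y)1\{y<x^*\}$. We proceed in three steps.

*Step 1: regularity.* We claim that $v$ is $C^1$ on $(0,\infty)$, is $C^2$ except at $x^*$, has a locally bounded second derivative, and satisfies
$$\mathcal Av=-f\qquad\text{on }(0,\infty)\setminus\{x^*\}. \tag{23}$$

For $y>x^*$, both sides of (23) vanish, because $j_ky\ge y$.

For the region below $x^*$, take a short closed interval $O\subset(0,x^*)$. In the equation $\mathcal A\tilde v=-f$, replace each term $\tilde v(j_ky)$ by the known continuous function $v(j_ky)$. The result is a nondegenerate linear second-order ordinary differential equation. Since $O$ is short, it has a $C^2$ solution $\tilde v$ that agrees with $v$ at the endpoints.

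Apply Itô's formula to $\tilde v$ until the first life event or exit from $O$. This represents $\tilde v(y)$ as the expected reward up to that time plus the expected value of $wv(R)$ at that time. The martingale property of (15) gives the same representation for $v(y)$. So $v=\tilde v$ on $O$, and (23) holds below $x^*$.

Since $\delta>0$, the process $R^{x^*}$ exceeds $x^*$ at arbitrarily small times. As $R_t^y$ is continuous in $y$, we get $\tau_y\to0$ almost surely when $y\uparrow x^*$. This also holds given $\theta_0=B$, by local absolute continuity. Hence $v'(y)=U_B(\tau_y)\to0$, and $v$ is $C^1$ at $x^*$. Equation (23) then bounds $v''$ near $x^*$.

*Step 2: an orthogonality relation.* In both (7) and (8) we have $H(0)=H'(0)=0$. Let $\mathfrak m$ be the measure on $[0,\infty)$, possibly signed, with $\mathfrak m([0,x])=H'(x)$. We claim that
$$\int f\,d\mathfrak m=0. \tag{24}$$

Suppose $\beta=0$. Then $H'(x)=\nu\,\mathbb E[(x-\rho I)_+^{\nu-1}]$, so for measurable $F\ge0$,
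$$\int F\,d\mathfrak m=\nu(\nu-1)\int_0^\infty y^{\nu-2}\,\mathbb E\,F(y+\rho I')\,dy .$$
By (21),
$$R_t^{y+\rho I'}=ye^{\xi_t}+\rho\Big(\int_0^te^{\xi_t-\xi_u}du+e^{\xi_t}I'\Big).$$
Consider $e^{-q_Gt}\int\mathbb E^{\mathbb Q}F(R_t^y)\,\mathfrak m(dy)$, write it using these two displays, and substitute $y'=ye^{\xi_t}$. This produces the factor $e^{(1-\nu)\xi_t-q_Gt}$, which is the density of $\mathbb Q^*$. Under $\mathbb Q^*$, the quantity in parentheses has the law of $I$, by the second identity in (20). Therefore
$$e^{-q_Gt}\int\mathbb E^{\mathbb Q}F(R_t^y)\,\mathfrak m(dy)=\int F\,d\mathfrak m. \tag{25}$$

By Step 1, Itô's formula applies to $v$. Since $v$ and $yv'(y)$ are bounded, it gives
$$v(y)=e^{-q_Gt}\,\mathbb E^{\mathbb Q}v(R_t^y)+\int_0^te^{-q_Gu}\,\mathbb E^{\mathbb Q}f(R_u^y)\,du .$$
Both $v$ and $f$ are bounded with bounded support, so they are $\mathfrak m$-integrable. Integrating against $\mathfrak m$ and using (25) yields $\int v\,d\mathfrak m=\int v\,d\mathfrak m+t\int f\,d\mathfrak m$. This proves (24).

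Suppose $\rho=0$. For $s>0$, put $\hat v(s)=\int_0^\infty y^{s-1}v(y)\,dy$. We integrate (23) against $y^{s-1}$ by parts. There are no boundary terms, because $v$ is $C^1$, has bounded support, and has $v$ and $v'$ bounded. We obtain
$$-\int_0^\infty y^{s-1}f(y)\,dy=\psi(-s)\,\hat v(s)+\beta(s+2)\,\hat v(s+1). \tag{26}$$
Let $s_m=\nu+m-1>0$. Then $\psi(-s_m)=\kappa(\nu+m)$, and
$$\mathfrak m(dy)=\sum_mc_m\,s_m(s_m+1)\,y^{s_m-1}\,dy .$$
Multiply (26) at $s=s_m$ by $c_ms_m(s_m+1)$ and sum over $m$. All sums converge absolutely, since $c_m$ decays faster than any geometric sequence and $\hat v(s)\le\|v\|_\infty(x^*)^s/s$.

On the right, the coefficient of $\hat v(s_0)$ vanishes because $\kappa(\nu)=0$. For $m\ge1$, the coefficient of $\hat v(s_m)$ is
$$s_m(s_m+1)\big[\kappa(\nu+m)\,c_m+\beta(\nu+m-2)\,c_{m-1}\big],$$
which vanishes by (22) with $\epsilon=-1$. This proves (24).

*Step 3: conclusion.* Integrating (24) by parts gives $(\gamma-x^*)H'(x^*)+H(x^*)=0$. Since $x^*$ was arbitrary,
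$$H(x)=\big(x-\Gamma(x)\big)H'(x)\qquad\text{for all }x>0. \tag{27}$$

It remains to check that $H'>0$. If $\beta=0$, then $\mathbb E[I^{-m}]^{1/m}\to\infty$ by (10), because $\phi(m)\to\infty$. So $I$ takes arbitrarily small values with positive probability, and $H'>0$. If $\rho=0$, then $H'>0$ near zero. At a first positive zero of $H'$ we would have $H>0$, contradicting (27).

Dividing (27) by $H'(x)$ gives $\Gamma=\chi$, which completes the proof. □
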